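# Stability Limits of Cooperative Close Formation Control under One-Way Wake Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The observer-based cooperative controller of Zhang and Liu is studied when the wake acting on each UAV depends on its position relative to the UAVs ahead. One axis of the outer loop is considered, with a quasi-steady wake, an unweighted undirected communication graph, and a common observer time constant $T$. Asymptotic tracking is shown to hold for all positive design parameters and all restoring wakes if and only if the graph has a layered structure. For an echelon, these graphs are the threshold graphs built in flight order. Any such graph that is connected has a UAV with at least $n-w$ neighbours, where $n$ is the number of UAVs and $w$ the number of arms of the formation. Every connected graph of maximum degree $\Delta<n-w$ is destabilized by a restoring wake of stiffness $\Gamma(1+1/T)^{2w+2}$, where $\Gamma$ depends only on the gains, $\Delta$ and $w$. For small $T$ and balanced arms, a path attains this order under a gain condition that the published gains satisfy. In that setting, the best stiffness margin of a bounded-degree network is $\Theta(T^{-4})$ for a long echelon and $\Theta(T^{-6})$ for a long V formation.

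## I. Introduction

An aircraft saves energy in close formation only while it holds a narrow slot in the wake of another aircraft. The same wake exerts a force that changes quickly with relative position. Zhang and Liu [1] proposed to handle large formations by combining bidirectional cooperative control with an uncertainty and disturbance observer on each UAV. For every connected undirected graph and all positive gains, they proved bounded tracking when the disturbance and its derivative are bounded, and asymptotic tracking when the derivative tends to zero. A wake, however, is produced by the formation itself, so the last condition is a hypothesis on the closed loop. The wake carries errors downstream, and cooperation carries them back upstream. Whether the hypothesis can be removed depends on this feedback loop.

Several lines of work are close to this question. Riehl, Hufstedler, Chatelain and Hendrickx [2] designed string stable controllers for aircraft flying in wakes. Each aircraft follows its predecessor, so the system is a cascade and the loop is absent. Yuan, Zhao and Guo [3] gave sufficient conditions under which uncoupled PID controllers stabilize physically coupled agents, with gains chosen from Lipschitz bounds. In consensus networks, a link added against the prevailing direction can impair synchronization [4], and complex Laplacian eigenvalues can destabilize large second-order networks [5]. Yu et al. [6] gave sufficient conditions for a digraph to have a real, or a non-real, Laplacian spectrum. None of these results determines which undirected networks tolerate a one-way coupling of unknown strength, or how much of it the best sparse network tolerates.

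Both questions are answered here for the single-axis model of Section III. There are three contributions.

1. The graphs on which the controller of [1] tracks asymptotically, for all positive parameters and all restoring wakes, are characterized. For echelon and V formations, the same characterization holds for each fixed choice of parameters (Theorems 1 and 3).
2. A destabilizing restoring wake is constructed for every sufficiently large connected graph of bounded degree. For a bounded number of arms, its stiffness is independent of the number of UAVs and of the lengths of the links (Theorem 2).
3. The dependence of that stiffness on the observer bandwidth is shown to be of optimal order for balanced arms, under an explicit gain condition (Theorem 4 and Corollary 1).

Three known ideas are used. Lemma 1 is a block version of the common Laplacian eigenbasis of threshold graphs [7], [8]. Lemma 4 uses a Lyapunov function of Lur'e–Popov type [9]. The diagonal scaling in Theorem 2 comes from the min-plus perturbation theory of Akian, Bapat and Gaubert [10]. That theory treats matrices of fixed size, and a further argument is needed to make the estimate uniform in the formation size.

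Section II contains the graph theory, and Section III states the model. Stability on layered graphs is proved in Section IV, and the converse in Section V. Section VI gives the order-optimal sparse topology. Examples and conclusions follow in Sections VII and VIII.

## II. Preliminaries

The communication graph $\mathscr G$ is a simple undirected graph on $\mathscr V=\{1,\dots,n\}$, $n\ge2$, with adjacency entries $a_{ij}\in\{0,1\}$ and Laplacian $L$. It need not be connected unless this is stated. The $i$-th coordinate vector is $\epsilon_i$, the imaginary unit is $\mathrm i$, and $\|\cdot\|_\infty$ is the maximum norm or its induced matrix norm.

The *wake pattern* is an acyclic digraph on $\mathscr V$, with an arc $j\to i$ when UAV $i$ may feel the wake of UAV $j$. Such a $j$ is a *parent* of $i$, and $\mathscr P_i$ is the set of parents. UAV 1 has no parent. Every other UAV has at least one and is called a *follower*.

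The *width* $w$ is the largest number of followers no two of which are joined by a directed path of the wake pattern. An echelon has $w=1$. A V formation has $w\le2$, whichever longer-range or cross-arm wakes are included.

**Definition 1.** The graph $\mathscr G$ is *layered* if $\mathscr V$ has an ordered partition $\mathscr B_0=\{1\},\mathscr B_1,\dots,\mathscr B_m$ with the following properties for each $k\ge1$, where $\mathscr S_k=\mathscr B_0\cup\dots\cup\mathscr B_{k-1}$.

1. $\mathscr P_i\subseteq\mathscr S_k$ for all $i\in\mathscr B_k$.
2. There is $\Theta_k\in\{0,1\}$ such that $a_{ij}=\Theta_k$ for all $i\in\mathscr B_k$ and $j\in\mathscr S_k$.

Links inside a layer are arbitrary. The empty graph, the complete graph, and a star centred on a UAV that is nobody's parent are always layered. When $w=1$, the layers are single UAVs, and each UAV communicates with all or none of those ahead of it. These are the threshold graphs [7] whose construction order is the flight order.

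For $x\in\mathbb R^n$, let $\bar x_k$ be the mean of $x$ over $\mathscr S_k$, and let $R_kx=(x_i-\bar x_k)_{i\in\mathscr B_k}$.

**Lemma 1.** *If $\mathscr G$ is layered, then for each $k\ge1$ there is a symmetric positive semi-definite matrix $L_k$ such that $R_kL=L_kR_k$.*

*Proof.* Split $L$ according to the location of the links, and put $y=R_kx$.

- Links inside $\mathscr S_k$ cancel in the mean over $\mathscr S_k$. Links with both ends in later layers do not enter $R_kLx$.
- Links inside $\mathscr B_k$ contribute $L'y$, where $L'$ is the Laplacian of the graph induced on $\mathscr B_k$.
- Links between $\mathscr B_k$ and $\mathscr S_k$ contribute $\Theta_k(|\mathscr S_k|I+\mathbf 1\mathbf 1^T)y$.
- A layer $l>k$ adds $\Theta_l(|\mathscr B_l|x_i-\sum_{j\in\mathscr B_l}x_j)$ to $(Lx)_i$ for every $i\in\mathscr S_k\cup\mathscr B_k$. It therefore contributes $\Theta_l|\mathscr B_l|y$.

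Each of these matrices is symmetric and positive semi-definite. ∎

The main obstruction to layering is described by a digraph $\mathscr H$ on the followers. For distinct followers $j$ and $i$, it has

- a *wake arc* $j\to i$ if $j\in\mathscr P_i$;
- a *feedback arc* $j\to i$ if $j\notin\mathscr P_i$ and $a_{ji}\ne a_{jl}$ for some $l\in\mathscr P_i$.

A feedback arc means that UAV $j$ pulls unequally on UAV $i$ and on one of its parents, and so moves $i$ within that parent's wake. A *wake loop* is a simple directed cycle of $\mathscr H$, possibly of length two, that contains a wake arc.

**Lemma 2.** *If a wake loop exists, then one exists with at most $w$ feedback arcs.*

*Proof.* Take a wake loop with the least number $q$ of feedback arcs, and suppose $q>w$. Deleting these arcs leaves $q$ segments. Choose one vertex in each. By the definition of $w$, a path of wake arcs leads from one chosen vertex $x$ to another, $y$. Substitute it for the part of the loop from $x$ to $y$. The result is a closed walk with a wake arc and fewer than $q$ feedback arcs. One of the simple cycles into which it decomposes contains a wake arc, which contradicts the choice of $q$. ∎

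**Lemma 3.** *Suppose there is no wake loop. Let $\mathscr B_1,\dots,\mathscr B_m$ be the strongly connected components of $\mathscr H$, ordered so that no arc leads to an earlier component. Put $\mathscr B_0=\{1\}$, and call $\theta_j=a_{j1}$ the type of follower $j$. Then the following hold for $k\ge1$.*

1. *$\mathscr P_i\subseteq\mathscr S_k$ for $i\in\mathscr B_k$, and $|\mathscr B_k|\le w$.*
2. *$a_{ji}=\theta_j$ for $j\in\mathscr B_k$ and $i\in\mathscr S_k$.*
3. *For distinct $i,j\in\mathscr B_k$, the arc $j\to i$ is present exactly when $a_{ij}\ne\theta_j$.*
4. *If no component contains both types, then $\mathscr G$ is layered. This is always the case when $w\le2$.*
5. *If $\mathscr G$ is connected, some UAV has at least $n-w$ neighbours.*

*Proof.* A wake arc inside a component would lie on a cycle. Hence wake arcs lead to strictly later components, which gives 1.

Let $j\in\mathscr B_k$, and let $i\in\mathscr S_k$ be a follower. There is no arc $j\to i$, so $a_{ji}=a_{jl}$ for every parent $l$ of $i$. Following parents back to UAV 1 gives 2. Statement 3 follows from 1, 2 and the definition of a feedback arc.

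The first part of 4 follows from 1 and 2. A component $\{i,j\}$ contains both arcs, so $\theta_i\ne a_{ij}\ne\theta_j$ and the two types agree.

Finally, if $\mathscr G$ is connected, some member of $\mathscr B_m$ has a neighbour in $\mathscr S_m$. By 2 it is adjacent to all of $\mathscr S_m$, and $|\mathscr S_m|\ge n-w$. ∎

## III. Problem formulation

Consider one axis of the feedback-linearized outer loop of [1] in straight flight. Let $e_i$ be the displacement of UAV $i$ from its slot in the virtual structure. The baseline cooperative law and the observer give

$$
\ddot e+\mathbf K\dot e+\mathbf Pe=d-\hat d+\sigma,\qquad T\dot{\hat d}=d-\hat d, \tag{1}
$$

where $\mathbf K=K_vI+C_vL$ and $\mathbf P=K_pI+C_pL$. The gains $K_p,K_v,C_p,C_v$ and the time constant $T$ are positive and common to all UAVs, as in the simulations of [1]. The signal $\sigma$ is the transient of the cooperative filter and decays exponentially. The observer bandwidth is denoted by $\alpha=1/T$.

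The assumptions of [1] on the signal $d$ are replaced by a model of its origin.

**Assumption 1.** The disturbance is $d=d^0-F(e)$, where $d^0$ is an unknown constant and

$$
F_i(e)=\sum_{j\in\mathscr P_i}f_{ij}(e_i-e_j).
$$

Each $f_{ij}$ is globally Lipschitz, with $f_{ij}(0)=0$.

The wake is *restoring* if $yf_{ij}(y)\ge0$ for all $y$, so that it pushes each follower back towards its slot. A *linear restoring wake* has $f_{ij}(y)=\ell_{ij}y$ with $\ell_{ij}\ge0$. Its *stiffness* is $\max_i\sum_j\ell_{ij}$, and $F(e)$ is then written as $We$.

In the variables $v=\dot e+\alpha e$ and $g=(\mathbf P-\alpha\mathbf K)e-\alpha\dot e+\hat d-d^0$, system (1) becomes

$$
\dot e=-\alpha e+v,\qquad \dot v=-\mathbf Kv-g-F(e)+\sigma,\qquad \dot g=\mathbf Pv-\alpha\sigma. \tag{2}
$$

Since $d^0$ is arbitrary, every initial state of (2) occurs even with the initialization $\hat d(0)=0$ used in [1]. For a linear wake, the characteristic polynomial of (2) is

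$$
\chi(s)=\det\big[(s+\alpha)(s^2I+s\mathbf K+\mathbf P)+sW\big]=s^n\det\big[Z(I+\eta L)+W\big], \tag{3}
$$

where

$$
Z(s)=\frac{(s+\alpha)(s^2+K_vs+K_p)}{s},\qquad \eta(s)=\frac{C_vs+C_p}{s^2+K_vs+K_p}.
$$

Diagonalizing $L$ shows that $\chi$ is Hurwitz when $W=0$.

**Definition 2.** The formation *tracks asymptotically* if $e\to0$ and $\dot e\to0$ for every initial state of (2) and every exponentially decaying $\sigma$.

**Definition 3.** The *wake margin* $\ell^*(\mathscr G)$ is the infimum of the stiffnesses of the linear restoring wakes for which $\chi$ is not Hurwitz. It is infinite if there is no such wake.

## IV. Cooperative control on layered graphs

A single layer is treated first.

**Lemma 4.** *Let $\mathbf K_*\succeq K_vI$ and $\mathbf P_*\succ0$ be symmetric. Let $\phi(y)=(\phi_i(y_i))_i$ be globally Lipschitz, with $\phi(0)=0$ and $y_i\phi_i(y_i)\ge-\beta y_i^2$, where $0\le\beta<\alpha K_v$. If $\xi_1$ and $\xi_2$ decay exponentially, so does every solution of*

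$$
\dot y=-\alpha y+u,\qquad \dot u=-\mathbf K_*u-h-\phi(y)+\xi_1,\qquad \dot h=\mathbf P_*u+\xi_2 .
$$

*Proof.* Put $x=(y,u,h)$ and

$$
\mathbb V_0=\tfrac12|u|^2+\tfrac12h^T\mathbf P_*^{-1}h+\alpha K_v|y|^2+\sum_i\int_0^{y_i}\phi_i(t)\,dt .
$$

This function lies between two positive multiples of $|x|^2$, and its gradient is $O(|x|)$. When $\xi_1=\xi_2=0$,

$$
\begin{aligned}
\dot{\mathbb V}_0&=-u^T\mathbf K_*u-\alpha y^T\phi(y)+2\alpha K_vy^T(u-\alpha y)\\
&\le-K_v|u-\alpha y|^2-\alpha(\alpha K_v-\beta)|y|^2 ,
\end{aligned}
$$

which is negative definite in $(y,u)$. In the same case, $\frac{d}{dt}(u^Th)\le-\frac12|h|^2+c(|y|^2+|u|^2)$ for some $c$.

For small $\varepsilon>0$, the function $\mathbb V=\mathbb V_0+\varepsilon u^Th$ is therefore comparable to $|x|^2$ and has a negative definite derivative. With the inputs restored, $\dot{\mathbb V}\le-c_1\mathbb V+c_2(|\xi_1|^2+|\xi_2|^2)$ for some $c_1,c_2>0$. The claim follows. ∎

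**Theorem 1.** *Suppose that Assumption 1 holds, that $\mathscr G$ is layered, and that*

$$
y\sum_{j\in\mathscr P_i}f_{ij}(y)\ge-\beta y^2\quad\text{for all } i \text{ and } y,\qquad 0\le\beta<K_v/T .
$$

*Then $e$, $\dot e$ and $\hat d-d$ tend to zero exponentially from every initial state. In particular, this holds for every restoring wake, all positive gains and every $T>0$, and $\ell^*(\mathscr G)=\infty$.*

*Proof.* Let $o_k=\max_{i,j\in\mathscr S_k}|e_i-e_j|$, with $\mathscr S_{m+1}=\mathscr V$. Then $o_1=0$. Suppose that $o_k$ decays exponentially, and put $(y,u,h)=(R_ke,R_kv,R_kg)$ and $\phi_i=\sum_{j\in\mathscr P_i}f_{ij}$.

All parents of members of $\mathscr S_k\cup\mathscr B_k$ lie in $\mathscr S_k$. Hence $F_i(e)=O(o_k)$ for $i\in\mathscr S_k$, and $F_i(e)=\phi_i(y_i)+O(o_k)$ for $i\in\mathscr B_k$. It follows that $R_kF(e)=\phi(y)+O(o_k)$.

By Lemma 1, applying $R_k$ to (2) gives the system of Lemma 4, with $\mathbf K_*=K_vI+C_vL_k$ and $\mathbf P_*=K_pI+C_pL_k$. Thus $y$ decays exponentially, and so does $o_{k+1}\le o_k+2\|y\|_\infty$.

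By induction $o_{m+1}$, and hence $F(e)$, decays exponentially. System (2) is then a Hurwitz linear system with exponentially decaying inputs. ∎

**Remark 1.** Every wake in Assumption 1 has a finite $\beta$. On a layered graph, the observer bandwidth therefore only has to exceed $\beta/K_v$, a bound set by the repelling part of the wake alone. The condition $\dot d\to0$ of [1] becomes a conclusion.

## V. Instability analysis

The next theorem shows that any wake loop can be excited, with a stiffness that does not depend on its length.

**Theorem 2.** *Fix positive gains and integers $\Delta,Q\ge1$. There is a constant $\Gamma$, depending only on these data, with the following property. Suppose that $\mathscr G$ has maximum degree at most $\Delta$ and that some wake loop has at most $Q$ feedback arcs. Then, for every $T>0$ and every*

$$
\ell\ge\Gamma\,(1+1/T)^{2Q+2},
$$

*there is a linear restoring wake of stiffness $\ell$ for which $\chi$ has a root with positive real part.*

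*In particular, this holds with $Q=w$ for every connected graph of maximum degree at most $\Delta$ on $n>\Delta+w$ UAVs.*

*Proof.* The last statement follows from the first by Lemmas 2 and 3. The first is proved in three steps.

*Step 1: choice of the wake.* Choose a parent $\pi(i)$ for each vertex $i$ of the given loop. If the loop enters $i$ by a wake arc $j\to i$, take $\pi(i)=j$. If it enters by a feedback arc $j\to i$, take a parent with $a_{j\pi(i)}\ne a_{ji}$.

Let $E$ and $B$ have the columns $\epsilon_i$ and $b_i=\epsilon_i-\epsilon_{\pi(i)}$, indexed by the vertices of the loop. For a complex variable $\eta$ with $|\eta|<1/(2\Delta)$, define

$$
A(\eta)=I-B^T(I+\eta L)^{-1}E=\sum_{k\ge0}A^{(k)}\eta^k .
$$

The coefficients are integer matrices. Since $\|L\|_\infty\le2\Delta$,

$$
\|A^{(k)}\|_\infty\le2(2\Delta)^k . \tag{4}
$$

The entry $A^{(0)}_{ij}$ equals 1 if $j=\pi(i)$ and 0 otherwise. Also, $A^{(1)}_{ij}=a_{j\pi(i)}-a_{ji}$ for $j\notin\{i,\pi(i)\}$.

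Give each ordered pair $j\to i$, including $j=i$, the *order* $\nu_{ij}=\min\{k:A^{(k)}_{ij}\ne0\}$, which may be infinite. The order of a cycle of distinct vertices is the sum of the orders of its arcs. It is at least 1, because the wake pattern is acyclic.

Call a cycle of length $p$ and order $q$ *light* if $q<p$ and $q\le Q$. The given loop is light, since its wake arcs have order 0 and its feedback arcs have order 1. Choose a light cycle of least length, with vertex set $\mathscr C$, length $p$ and order $q$. Put

$$
\mu=\frac qp,\qquad \delta=\frac1{Q+1},\qquad\text{so that}\quad 1-\mu\ge\delta .
$$

Restrict $E$, $B$ and $A$ to the indices in $\mathscr C$, and take $W=\ell EB^T$. This is a linear restoring wake of stiffness $\ell$. By (3) and Sylvester's determinant identity, a point with $\operatorname{Re}s>0$ and $|\eta(s)|<1/(2\Delta)$ is a root of $\chi$ exactly when

$$
\det\big[(1+Z(s)/\ell)I-A(\eta(s))\big]=0. \tag{5}
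$$

*Step 2: reduction to a cyclic matrix.* Choose real numbers $h_i$ with $h_i-h_j=\nu_{ij}-\mu$ on every arc $j\to i$ of the chosen cycle. This is possible because these increments sum to zero. For all $i,j\in\mathscr C$, put $x_{ij}=h_j-h_i-\mu$.

The pair $j\to i$, followed by the part of the chosen cycle from $i$ to $j$, forms a cycle of some length $p'\le p$. If that part has order $q''$, then

$$
x_{ij}=q''-\mu p'\ge-Q .
$$

On the arcs of the chosen cycle, $\nu_{ij}+x_{ij}=0$. For every other pair $p'<p$, so the new cycle is not light. Its order $q'=\nu_{ij}+q''$ then satisfies $q'\ge p'$ or $q'\ge Q+1$. In both cases

$$
\nu_{ij}+x_{ij}=q'-\mu p'\ge\delta .
$$

For $\eta\ne0$ let $D=\operatorname{diag}(\eta^{h_i})$, with principal powers. The entries of $\eta^{-\mu}D^{-1}AD$ are $\eta^{x_{ij}}A_{ij}$. This matrix is the sum of a constant matrix $U$, formed by the leading coefficients on the arcs of the cycle, and a remainder. By (4), for $|\eta|\le1/(4\Delta)$ the remainder has norm at most

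$$
\sum_{k\ge0}2(2\Delta)^k|\eta|^{\max(\delta,\,k-Q)}\le c_1|\eta|^\delta ,
$$

where $c_1$ depends only on $\Delta$ and $Q$.

The $p$ nonzero entries of $U$ are integers with $|U_{ij}|\le(4\Delta)^{\nu_{ij}}$. The product $\kappa$ of their moduli therefore lies in $[1,(4\Delta)^Q]$. Conjugate by a positive diagonal matrix whose $i$-th and $j$-th entries have ratio $|U_{ij}|\kappa^{-1/p}$ on each arc $j\to i$ of the cycle. Its condition number is at most $\kappa$. Consequently $A(\eta)$ is similar to

$$
\kappa^{1/p}\eta^\mu\big(U_0+X_0(\eta)\big),\qquad \|X_0(\eta)\|_\infty\le c_2|\eta|^\delta , \tag{6}
$$

where $U_0$ is a signed cyclic permutation matrix and $c_2$ depends only on $\Delta$ and $Q$.

*Step 3: an unstable root.* Suppose that no $\Gamma$ works, and write $\omega=\sqrt\ell$. Then there is a sequence of instances with $\omega/(1+\alpha)^{Q+1}\to\infty$ in which the wake of Step 1 gives no root with positive real part. After passing to a subsequence, $q$ is constant, and either $p$ is constant or $p\to\infty$.

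Put $\rho=\kappa^{1/p}(C_v/\omega)^\mu$. Eventually

$$
\min(1,C_v)\,\omega^{\delta-1}\le\rho\le1 .
$$

For $\operatorname{Im}\zeta>0$, set

$$
s=\mathrm i\omega\sqrt{1-\rho\zeta}.
$$

This point lies in the open first quadrant. All estimates below are uniform for $\zeta$ in a compact subset of the upper half-plane. On such a set, $|1-\rho\zeta|$ is bounded above and away from zero, uniformly in $\rho\in[0,1]$.

Since $Z(s)-s^2=O((1+\alpha)\omega)$,

$$
\rho^{-1}\big(1+Z(s)/\ell\big)=\zeta+O\big((1+\alpha)\omega^{-\delta}\big)=\zeta+o(1).
$$

Since $\eta(s)=(C_v/s)(1+o(1))$,

$$
\rho^{-1}\kappa^{1/p}\eta^\mu=e^{-\mathrm i\pi\mu/2}(1-\rho\zeta)^{-\mu/2}(1+o(1))=e^{-\mathrm i\pi\mu/2}+o(1).
$$

The last equality holds because $\rho\to0$ if $p$ is constant, and $\mu\to0$ if $p\to\infty$.

Let $G(\zeta)$ be the determinant in (5) divided by $\rho^p$. By (6),

$$
G(\zeta)=\det\big[\zeta I-U_1+X(\zeta)\big],\qquad U_1=e^{-\mathrm i\pi\mu/2}U_0,\qquad \|X(\zeta)\|_\infty\to0 .
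$$

On each relatively compact open subset of the upper half-plane, $G$ is eventually holomorphic and free of zeros. Moreover,

$$
\det(\zeta I-U_1)=\zeta^p-\tau,\qquad \tau=\pm e^{-\mathrm i\pi q/2}.
$$

Suppose first that $p$ is constant. Along a subsequence, $G\to\zeta^p-\tau$ with $\tau$ fixed. If $p\ge3$, the limit has a zero in the open upper half-plane, because its zeros are spaced by an angle smaller than $\pi$. If $p=2$, then $q=1$ and $\tau=\pm\mathrm i$, so the same is true. This contradicts Hurwitz's theorem on limits of zero-free functions.

Suppose next that $p\to\infty$. On the disc $|\zeta-\mathrm i|<1/2$, the functions $\psi=p^{-1}\log|G|$ are eventually harmonic and at most $\log3$. The matrix $U_1$ is an isometry of the maximum norm, so

$$
\|(\zeta I-U_1)^{-1}\|_\infty\le\big||\zeta|-1\big|^{-1}\qquad(|\zeta|\ne1).
$$

Any $p\times p$ matrix $Y$ with $\|Y\|_\infty<1$ satisfies $1-\|Y\|_\infty\le|\det(I+Y)|^{1/p}\le1+\|Y\|_\infty$. Hence, for $|\zeta|\ne1$,

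$$
\psi(\zeta)=p^{-1}\log|\zeta^p-\tau|+o(1)\longrightarrow\max(0,\log|\zeta|).
$$

By Harnack's inequality, a subsequence of the $\psi$ converges locally uniformly to a harmonic function on the disc. That function vanishes on an open set but not identically, which is impossible. ∎

The classification can now be completed.

**Theorem 3.** *Fix a wake pattern. The formation tracks asymptotically for all positive $K_p,K_v,C_p,C_v,T$ and all restoring wakes in Assumption 1 if and only if $\mathscr G$ is layered. If $w\le2$, the same equivalence holds for each fixed choice of these five parameters.*

*Proof. Necessity:* Let $\mathscr G$ not be layered. It suffices to find a linear restoring wake for which $\chi$ has a root with positive real part. The corresponding mode of (2) has $e\ne0$, because $v=(s+\alpha)e$ and $g=\mathbf Pv/s$.

If there is a wake loop, Theorem 2 provides such a wake for every choice of parameters. By Lemma 3, this settles the case $w\le2$.

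Otherwise, some component $\mathscr B_k$ in Lemma 3 contains both types. For $i,j\in\mathscr B_k$, put $M_{ij}=\theta_j-a_{ij}$ if $i\ne j$, and $M_{ii}=0$. The arc $j\to i$ is present exactly when $M_{ij}\ne0$. If $i$ and $j$ have the same type, then $M_{ij}=M_{ji}$. If they have different types, exactly one of the two arcs is present, and it is called *one-way*.

Take a shortest cycle in $\mathscr B_k$ that contains a one-way arc. Its length $p$ is at least 3. No arc joins two nonconsecutive vertices of it. Indeed, a one-way chord would lie on a shorter cycle, and a two-way chord would give two shorter cycles that together contain every original arc.

Nonconsecutive vertices therefore have the same type. For $p\ge5$ this would make all types on the cycle equal, so $p$ is 3 or 4. Restrict $M$ to the cycle.

- If $p=4$, the types alternate and $\det(zI-M)=z^4\pm1$.
- If $p=3$, exactly one pair is joined both ways and $\det(zI-M)=z^3-z\pm1$.

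In each case $M$ has a non-real eigenvalue.

Choose any parent $\pi(i)$ for each vertex of the cycle, and define $E$ and $B$ as before. By Lemma 3, $B^TE=I$, and the off-diagonal part of $B^TLE$ is $M$. For large $\ell$, take

$$
W=E\operatorname{diag}(\ell_i)B^T,\qquad \ell_i=\ell-b_i^TL\epsilon_i>0 .
$$

For $z$ in a fixed bounded set, $\ell+z$ is an eigenvalue of $L+W$ exactly when the matrix

$$
\ell^2\Big[\operatorname{diag}(1/\ell_i)-B^T\big((\ell+z)I-L\big)^{-1}E\Big]=zI-M+O(1/\ell)
$$

is singular. By Hurwitz's theorem, $L+W$ has a non-real eigenvalue for large $\ell$.

Fix such a $W$, put $C_p=1$, and let $K_p,K_v,C_v,\alpha\to0$. Then $\chi(s)\to s^n\det(s^2I+L+W)$. The limit has a root with positive real part, so $\chi$ has one for small positive values of these parameters.

*Sufficiency:* This is Theorem 1 with $\beta=0$. ∎

**Remark 2.** The failure persists for bounded wakes. Take a destabilizing linear wake, replace $\ell_{ij}y$ by $\ell_{ij}\tanh y$, and let $\sigma=0$. Then $d$, the state of (2) and $\dot d$ are bounded, so the boundedness assumption of [1] holds along every solution.

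If $e$ and $\dot e$ tend to zero, the limit set lies in $\{e=v=0\}$, and invariance forces it to be the origin. For a smooth complete flow, the states attracted to an equilibrium with an eigenvalue of positive real part form a null set, by the centre-stable manifold theorem [11]. Thus the errors are bounded, in agreement with [1], but for almost every initial state they do not tend to zero.

## VI. Communication topology design

It remains to show that the exponent in Theorem 2 can be attained. The *balanced $w$-arm pattern* is

$$
\mathscr P_i=\{\max(1,i-w)\},\qquad i\ge2 .
$$

It has width $w$ when $n>w$. It is an echelon for $w=1$ and a V for $w=2$. The chosen topology is the path $1-2-\cdots-n$, which in a V crosses from one arm to the other at every link between followers.

Wake transport delays, as modelled in [2], are allowed in the next theorem:

$$
F_i(t)=\sum_{j\in\mathscr P_i}\ell_{ij}\big(e_i(t)-e_j(t-\tau_{ij})\big),\qquad \ell_{ij},\tau_{ij}\ge0. \tag{7}
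$$

**Theorem 4.** *Suppose that*

$$
K_p\ge C_p,\qquad K_vC_v\ge C_p+C_v^2. \tag{8}
$$

*There are $\gamma,T_0>0$, depending only on the gains and $w$, with the following property. For every $n$ and every $T\le T_0$, the path with the balanced $w$-arm pattern is exponentially stable under every wake (7) of stiffness at most $\gamma T^{-2w-2}$, for all constant delays.*

*Proof.* The characteristic function is (3), with factors $e^{-s\tau_{ij}}$ in the off-diagonal entries of $W$. A linear retarded system is exponentially stable if its characteristic function has no zero in the closed right half-plane [12].

Scale all $\ell_{ij}$ by a common factor in $[0,1]$. The zeros in that half-plane stay in a bounded set, and there are none when the factor is 0. Also, $\chi(0)=\det(\alpha\mathbf P)\ne0$. By the argument principle and conjugate symmetry, it suffices to exclude zeros $s=\mathrm i\omega$, $\omega>0$, for all wakes within the stiffness bound.

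Put $c=Z\eta$ and $\ell_i=\sum_j\ell_{ij}$. At a UAV of degree $k\in\{1,2\}$, the diagonal entry of $ZI+cL+W$ is $Y_k+\ell_i$, where

$$
Y_k=Z+kc=(\alpha+\mathrm i\omega)\Big(\mathrm i\omega+K_v+kC_v+\frac{K_p+kC_p}{\mathrm i\omega}\Big).
$$

For $\rho\in(0,1]$, put $r=\rho^{1/w}$ and use the weights $x_i=r^{-i}$ for $i\ge2$ and $x_1=\rho x_2$. Then $x_j/x_i\le\rho$ for $j\in\mathscr P_i$. For a follower $i$, one has $x_{i-1}/x_i\le r$, and $x_{i+1}/x_i=1/r$ if $i<n$. With these weights, the matrix is strictly diagonally dominant, and hence nonsingular, if

$$
\rho|Y_1|>|c|,\qquad |Y_k+\ell_i|-\rho\ell_i>|c|\Big(r+\frac{k-1}{r}\Big)\quad(k=1,2). \tag{9}
$$

A different $\rho$ is chosen in each of three frequency ranges.

*Low frequencies, $\omega^2\le\alpha K_v$.* Condition (8) gives

$$
\operatorname{Re}\frac1{\eta(\mathrm i\omega)}=\frac{K_pC_p+(K_vC_v-C_p)\omega^2}{C_p^2+C_v^2\omega^2}\ge1 ,
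$$

so $|Y_k|\ge(1+k)|c|$. In this range $\operatorname{Re}Y_k\ge0$, and therefore

$$
|Y_k+\ell_i|\ge\sqrt{|Y_k|^2+\ell_i^2}\ge\rho\ell_i+\sqrt{1-\rho^2}\,|Y_k| .
$$

Take $\rho=1/\sqrt3$. Then (9) follows from $2>\sqrt3$, from $2\sqrt{2/3}>1\ge r$, and from $\sqrt6>4/\sqrt3\ge r+1/r$.

For the other two ranges, put $R=|\alpha+\mathrm i\omega|$. If $\alpha$ is large and $\omega^2\ge\alpha K_v$, then $\omega$ is large, and

$$
|c|\le2C_vR,\qquad \tfrac12\omega R\le|Y_k|\le2\omega R,\qquad \operatorname{Im}Y_k\ge\tfrac12\alpha\omega .
$$

Fix $\varepsilon>0$ with $\sqrt2\,(12\varepsilon)^{1/w}<1/(16C_v)$, and put $\gamma=\varepsilon^2/8$.

*Middle frequencies, $\sqrt{\alpha K_v}\le\omega\le\varepsilon\alpha^{w+1}$.* Take $\rho=\alpha/(8R)$. Both of the bounds

$$
|Y_k+\ell_i|\ge\operatorname{Im}Y_k,\qquad |Y_k+\ell_i|\ge\ell_i\frac{\operatorname{Im}Y_k}{|Y_k|}\ge2\rho\ell_i
$$

hold. Averaging them gives $|Y_k+\ell_i|-\rho\ell_i\ge\alpha\omega/4$. The second inequality of (9) thus holds if

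$$
\frac{R}{\alpha\omega}\Big(\frac{8R}{\alpha}\Big)^{1/w}<\frac1{16C_v}.
$$

The left side is at most $16/\omega$ when $\omega\le\alpha$, and at most $\sqrt2\,(12\varepsilon)^{1/w}$ when $\omega\ge\alpha$. So the condition is met for large $\alpha$. The first inequality of (9) holds if $R/(\alpha\omega)=\sqrt{\alpha^{-2}+\omega^{-2}}<1/(32C_v)$, which is also true for large $\alpha$.

*High frequencies, $\omega\ge\varepsilon\alpha^{w+1}$.* Take $\rho=1$. Here $\ell_i\le\gamma\alpha^{2w+2}\le\omega R/8$. For large $\alpha$ this gives $|Y_k|-2\ell_i\ge\omega R/4>2|c|$, which implies (9). ∎

Theorems 2 and 4 together determine the order of the best margin.

**Corollary 1.** *Fix $w\ge1$, $\Delta\ge2$ and gains satisfying (8). There are $\gamma,\Gamma,T_0>0$ such that, for the balanced $w$-arm pattern with any $n>\Delta+w$ and any $T\le T_0$,*

$$
\gamma\,T^{-2w-2}\;\le\;\max_{\mathscr G}\ell^*(\mathscr G)\;\le\;\Gamma\,(1+1/T)^{2w+2}.
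$$

*The maximum is over connected graphs of maximum degree at most $\Delta$. The same bounds hold if the margin must also cover all constant transport delays.*

Equivalently, to tolerate all linear restoring wakes up to a large stiffness $\ell$, the best such network needs an observer bandwidth of order $\ell^{1/4}$ in an echelon and $\ell^{1/6}$ in a V.

## VII. Numerical examples

The first example can be checked by hand. Take three UAVs in echelon with $\ell_{21}=\ell_{32}=\ell$, and link one of them, the hub, to the other two. The three resulting graphs all have Laplacian eigenvalues $0,1,3$, so the modal analysis of [1] does not distinguish them.

In the coordinates $(e_2-e_1,\,e_3-e_2)$, the matrix $W$ acts as $\ell\begin{bmatrix}1&0\\-1&1\end{bmatrix}$. For hubs 1, 2 and 3, the Laplacian acts respectively as

$$
\begin{bmatrix}3&1\\0&1\end{bmatrix},\qquad \begin{bmatrix}2&-1\\-1&2\end{bmatrix},\qquad \begin{bmatrix}1&0\\1&3\end{bmatrix}.
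$$

Set all gains and $T$ equal to 1. After the stable common mode is removed, the characteristic polynomial is

$$
\begin{aligned}
s^6&+8s^5+(2\ell+27)s^4+\big((8+\vartheta)\ell+50\big)s^3\\
&+\big(\ell^2+(12+2\vartheta)\ell+54\big)s^2+\big((6+\vartheta)\ell+32\big)s+8,
\end{aligned}
$$

where $\vartheta=1,-1,0$ for hubs 1, 2, 3. For $\vartheta=\pm1$, the third Hurwitz determinant is $-\ell^2+(1008-4\vartheta)\ell+5100$, which is negative for $\ell\ge1018$. Stability is therefore lost with the hub at the front or in the middle. With the hub at the tail, the graph is layered and the formation is stable for every $\ell$.

The second example is the five-UAV formation of [1], taken with the wake arms $1\to2\to4$ and $1\to3\to5$. The published gains have $C_p=0.15$, $C_v=0.55$, $K_p\ge0.25$ and $K_v\ge1.5$ on all three axes, so (8) holds. The published graph has $a_{42}=1$ and $a_{41}=0$. Hence $2\to4\to2$ is a wake loop with one feedback arc. Table I compares this graph with two sparser ones.

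**Table I. Wake margins of five UAVs as $T\to0$**

| Topology | Links | Wake margin | Reason |
|---|---|---|---|
| Graph of [1] | 12, 13, 23, 24, 34, 35, 45 | $O(T^{-4})$ | Theorem 2 |
| Path | 12, 23, 34, 45 | $\Theta(T^{-6})$ | Corollary 1 |
| Star at UAV 5 | 15, 25, 35, 45 | $\infty$ | Theorem 1 |

Deleting three of the published links thus raises the margin by at least two powers of the observer bandwidth. These are statements about orders. They do not imply that the particular wake simulated in [1] causes instability.

## VIII. Conclusions

The cooperative close formation controller of [1] was analyzed with the wake inside the feedback loop. For restoring quasi-steady wakes and arbitrary positive parameters, the hypothesis that the disturbance settles can be removed exactly on layered graphs. In a connected echelon or V formation, this requires a UAV that communicates with almost every other. Large connected networks of bounded degree have a wake margin bounded independently of their size. For balanced arms under (8), the best order of that margin as $T\to0$ is $T^{-2w-2}$, and a path attains it.

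The analysis concerns one axis with an ideal inner loop and unsaturated inputs. Theorem 1 does not cover transport delays, and Theorem 4 covers linear wakes only. Neither theorem bounds the transients uniformly in $n$, so string stability is a separate question. The constant $\Gamma$ comes from a compactness argument and has not been evaluated.

## References

[1] Q. Zhang and H. H. T. Liu, "Robust cooperative formation control of fixed-wing unmanned aerial vehicles," arXiv:1905.01028, 2019.

[2] J. R. Riehl, E. A. L. Hufstedler, P. Chatelain, and J. M. Hendrickx, "String stability of energy-saving aircraft formations," arXiv:2103.14954, 2021.

[3] S. Yuan, C. Zhao, and L. Guo, "Uncoupled PID control of coupled multi-agent nonlinear uncertain systems," *Journal of Systems Science and Complexity*, vol. 31, 2018.

[4] J. P. Pade and T. Pereira, "Improving network structure can lead to functional failures," *Scientific Reports*, vol. 5, 2015.

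[5] E. Tegling, B. Bamieh, and H. Sandberg, "Scale fragilities in localized consensus dynamics," arXiv:2203.11708, 2022.

[6] T. Yu, S. Wang, M. Xue, Y. Song, and D. J. Hill, "On directed graphs with real Laplacian spectra," arXiv:2508.05150, 2025.

[7] V. Chvátal and P. L. Hammer, "Aggregation of inequalities in integer programming," *Annals of Discrete Mathematics*, vol. 1, 1977.

[8] R. R. Macharete, R. R. Del-Vecchio, H. Teixeira, and L. de Lima, "A Laplacian eigenbasis for threshold graphs," *Special Matrices*, vol. 12, 2024.

[9] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.

[10] M. Akian, R. Bapat, and S. Gaubert, "Min-plus methods in eigenvalue perturbation theory and generalised Lidskiĭ–Višik–Ljusternik theorem," arXiv:math/0402090.

[11] M. Shub, *Global Stability of Dynamical Systems*. Springer, 1987.

[12] J. K. Hale and S. M. Verduyn Lunel, *Introduction to Functional Differential Equations*. Springer, 1993.
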